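# The Best Guaranteed Reduction of Broyden's Matrix Error Norm

Claude

*Autonomous unpublished manuscript*

Broyden proved that the BFGS algorithm, applied to a convex quadratic, strictly reduces a weighted Euclidean norm of the error in its approximate inverse Hessian. This paper asks what fraction of the squared error *any* adaptive randomized algorithm can be guaranteed to remove, in expectation, with $k<n$ gradient evaluations in $n$ variables. The initial matrix is assumed to underestimate the inverse Hessian by a factor of at most $\kappa$. Let $L^L=\kappa$ and $x=k/((n-k)L)$. As $\kappa$ and $k/L$ tend to infinity, the best fraction lies between $(1-o(1))x/(1+x)$ and $(1+o(1))x$, uniformly in $n$. The first value is achieved by BFGS with random restarts, which is therefore optimal to within a factor $2+o(1)$, and asymptotically optimal when $x$ tends to zero or to infinity.

## 1. Introduction

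Let $F$ be a quadratic function of $n$ variables with positive definite Hessian $A$, and let $H$ be a symmetric approximation to $A^{-1}$. Following Broyden (1970a, b) we measure its error by

$$E=K-I,\qquad K=BHB,\qquad B=A^{1/2}. \tag{1.1}$$

We write $\|\cdot\|$ for the Euclidean (Frobenius) norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_2$ for the spectral norm.

After a step $s$ with gradient change $y=As$, the algorithm of Broyden (1970b), now called BFGS, replaces $H$ by

$$H_1=\Big(I-\frac{sy^T}{s^Ty}\Big)H\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty}. \tag{1.2}$$

If $q=Bs/\|Bs\|$, this is the same as

$$E_1=(I-qq^T)E(I-qq^T). \tag{1.3}$$

The corollary to Broyden's Theorem 2 states that, with exact line searches, each iteration either reaches the minimum or strictly reduces $\|E\|$. By (1.3), $n$ conjugate steps annihilate $E$. Neither fact says how much of the error has gone after $k<n$ steps, or whether another method could remove more.

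To make the question precise, suppose that a positive definite $H_0$ is given and that

$$K_0\succeq\kappa^{-1}I,\qquad \kappa>1. \tag{1.4}$$

Thus $\kappa$ limits the near-singularity of $H_0$ relative to $A^{-1}$, the defect that Broyden's update was designed to avoid. We take the gradient at one point as known, so that each further evaluation supplies one product $As$.

An *algorithm* chooses at most $k$ vectors $s$, adaptively and possibly at random, and returns any symmetric matrix $H$. It may know $\kappa$, and its storage and arithmetic are unlimited. We define $\Gamma(n,k,\kappa)$ to be the supremum of the numbers $\gamma$ for which some algorithm achieves

$$\mathbb E\|E\|^2\le(1-\gamma)\|E_0\|^2\quad\text{for every }A\text{ satisfying (1.4)}. \tag{1.5}$$

A linear change of variables allows us to take $H_0=I$, so that $K_0=A$.

Fletcher (1970) extended the monotonicity property to convex combinations of the BFGS and DFP updates. The closest quantitative result known to us is that of Gower & Richtárik (2017). They show that (1.2), applied along suitably sampled coordinate directions, multiplies $\mathbb E\|E\|^2$ by at most $1-\lambda_{\min}(A)/\mathrm{Tr}(A)$ per step, which may be about $1-1/(n\kappa)$. The accelerated version of Gower *et al.* (2018) still depends on a power of the condition number. Rodomanov & Nesterov (2021) and Lin, Ye & Zhang (2022) study the different quantity $\mathrm{Tr}(K^{-1})-n$ when $K_0\preceq I$. For that quantity the latter authors obtain the factor $1-1/n$, free of $\kappa$.

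Lower bounds against randomized algorithms are known for eigenvalue problems (Simchowitz, El Alaoui & Recht, 2018), for linear equations (Braverman *et al.*, 2020; Dereziński, Epperly & Meyer, 2026; Shamir, 2026) and for low-rank approximation (Zhang *et al.*, 2026). We know of none for $\Gamma$.

Define $L>1$ and $x$ by

$$L^L=\kappa,\qquad x=\frac{k}{(n-k)L}, \tag{1.6}$$

so that $L\sim\log\kappa/\log\log\kappa$. We shall prove that, as $\kappa$ and $k/L$ tend to infinity,

$$(1-o(1))\frac{x}{1+x}\le\Gamma(n,k,\kappa)\le(1+o(1))\,x. \tag{1.7}$$

Section 2 obtains the first inequality by restarting BFGS about every $L$ iterations. Section 3 constructs examples that establish the second against all algorithms. In particular, when $k/n$ is also small, the best guaranteed reduction per evaluation is asymptotically $1/(nL)$. The factor $\kappa$ in the known rate can thus be replaced by $L$, and by nothing asymptotically smaller.

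## 2. The Restarted Algorithm

Fix an integer $\ell\ge1$. A *run* consists of the following operations.

(a) Draw $p$ from the normal distribution with mean zero and covariance $H$, the current matrix.

(b) Make $p$ conjugate to all earlier steps $s_i$ by subtracting $\sum_i s_i(y_i^Tp)/(y_i^Ts_i)$.

(c) Apply BFGS with exact line searches, starting from $H$, to a quadratic with Hessian $A$ whose initial gradient is $-H^{-1}p$. Stop after $\ell+1$ iterations, or earlier if the gradient vanishes.

The quadratic in (c) differs from $F$ by a known linear function. Each iteration, including its line search, needs one product with $A$.

The restarted algorithm makes $\lfloor k/(\ell+1)\rfloor$ runs. It spends any remaining evaluations on updates (1.2) along arbitrary directions, each conjugate to all its predecessors.

We use the classical fact that BFGS with exact line searches generates the preconditioned conjugate gradient directions (Nazareth, 1979). In the notation (1.1), the vectors $q_1,q_2,\ldots$ of a run are, up to sign, the Lanczos vectors generated from $q_1$ by the matrix $E$ at the start of the run. The gradient vanishes precisely when their span becomes invariant under $E$.

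Let $\mathcal U$ be the orthogonal complement of the vectors $q$ from earlier runs. By (1.3) and induction, $E$ vanishes on $\mathcal U^\perp$ and the new run stays in $\mathcal U$. Hence all the steps are mutually conjugate. Before (b) the vector $Bp$ has covariance $K$, and (b) projects it on to $\mathcal U$. We may therefore write

$$q_1=K^{1/2}\omega/\|K^{1/2}\omega\|, \tag{2.1}$$

where $\omega$ is standard normal in $\mathcal U$. Equation (1.3) also shows that (1.4) is preserved.

The following lemma combines Broyden's expression for the change in $\|E\|^2$ with the arithmetic–geometric mean inequality. That inequality was applied to conjugate gradients by Winther (1980), and random Lanczos starting vectors were analysed by Kuczyński & Woźniakowski (1992).

**Lemma 1.** *Let a run start with $K\succeq\kappa^{-1}I$ and reduce $\|E\|^2$ by $\Delta$. Let $0<\gamma<1$ and $\tau>0$, and let $\mu$ be the sum of the squares of those eigenvalues of $E$ whose modulus is at least $\tau$. If $\mu>0$ then, conditionally on the earlier runs,*

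$$\Pr(\Delta<\gamma^2\tau^2)\le4\zeta\Big(\frac{\kappa\|E\|^2}{\mu}\Big)^{1/2},\qquad \zeta=(1-\gamma)^{-\ell-1}\ell^{-\ell/2}. \tag{2.2}$$

*Proof.* We may assume $\zeta^2\le\frac12$, since otherwise the bound exceeds one.

Put $\alpha_i=q_i^TEq_i$, and let $\xi_i$ be the length of the component of $Eq_i$ orthogonal to $q_1,\ldots,q_i$. Equation (1.3) gives

$$\Delta=\sum_i(\alpha_i^2+2\xi_i^2), \tag{2.3}$$

which is equation (2.13) of Broyden (1970b) summed over the run. Let $T$ be the tridiagonal matrix $[q_i^TEq_{i'}]$ and $\chi$ its characteristic polynomial. The Lanczos recurrence gives $\|\chi(E)q_1\|=\prod_i\xi_i$.

Suppose that $\Delta<\gamma^2\tau^2$. Then every eigenvalue of $T$ has modulus less than $\gamma\tau$. Let $\Pi$ be the spectral projector of $E$ for its eigenvalues $\theta$ with $|\theta|\ge\tau$.

If the run stops early, then $\chi(E)q_1=0$ and so $\Pi q_1=0$. Otherwise $\chi$ has degree $\ell+1$, and

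$$|\chi(\theta)|\ge(1-\gamma)^{\ell+1}\tau^\ell|\theta|\quad\text{for }|\theta|\ge\tau.$$

Moreover $\xi_1\le\|Eq_1\|$, and (2.3) gives $\xi_2\cdots\xi_{\ell+1}\le(\tau^2/\ell)^{\ell/2}$. In both cases, therefore, $\|\Pi Eq_1\|\le\zeta\|Eq_1\|$. It follows that

$$\|\Pi Eq_1\|^2\le2\zeta^2\|(I-\Pi)Eq_1\|^2. \tag{2.4}$$

An eigenvalue of $K$ on the range of $I-\Pi$ is at most $2\kappa$ times any eigenvalue of $K$ on the range of $\Pi$. Indeed, if $\tau<1$ the former is below $2$ and the latter is at least $1/\kappa$. If $\tau\ge1$ they lie respectively below and above $1+\tau$. Thus (2.1) and (2.4) imply

$$\|\Pi E\omega\|\le2\zeta\kappa^{1/2}\|(I-\Pi)E\omega\|. \tag{2.5}$$

The two sides of (2.5) are independent. For $t>0$,

$$\mathbb E\exp\Big(-\frac{\|\Pi E\omega\|^2}{2t^2\mu}\Big)=\prod_{|\theta|\ge\tau}\Big(1+\frac{\theta^2}{t^2\mu}\Big)^{-1/2}\le t,$$

so that $\Pr(\|\Pi E\omega\|\le t\mu^{1/2})\le e^{1/2}t$ by Markov's inequality. We condition on the right side of (2.5) and use $\mathbb E\|(I-\Pi)E\omega\|\le\|E\|$. Since $2e^{1/2}<4$, this proves (2.2). ∎

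**Theorem 1.** *Let $0<\varepsilon<1$ and $\ell=\lceil(1+\varepsilon)L\rceil$. There is a number $\kappa_0$, depending only on $\varepsilon$, such that if $\kappa\ge\kappa_0$, $n-k\ge n/L^2$ and (1.4) holds, then the final error $E_k$ of the restarted algorithm satisfies*

$$\mathbb E\|E_k\|^2\le\Big(1+\frac{(1-\varepsilon)^4}{n-k}\Big\lfloor\frac{k}{\ell+1}\Big\rfloor\Big)^{-1}\|E_0\|^2. \tag{2.6}$$

*Proof.* Put $j=n-k$. At the start of a run let $M$ be the sum of the $j$ largest eigenvalues of $E^2$. If $M>0$, apply Lemma 1 with $\gamma=1-\varepsilon$ and $\tau^2=\gamma M/j$. Then

$$\mu\ge M-j\tau^2=\varepsilon M\ge\varepsilon\|E\|^2/L^2 .$$

Since $\ell^{-\ell/2}\le\kappa^{-(1+\varepsilon)/2}$, the probability in (2.2) is at most $4L\varepsilon^{-\ell-3/2}\kappa^{-\varepsilon/2}$. This tends to zero, because $L=o(\log\kappa)$. For large $\kappa$ it is less than $\varepsilon$, and so

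$$\mathbb E(\Delta\mid\text{earlier runs})\ge(1-\varepsilon)^4M/j. \tag{2.7}$$

This inequality is trivial if $M=0$.

The $k$ steps are conjugate, so $E_k=PEP$ for an orthogonal projector $P$ of rank $j$. Hence $\|E_k\|^2\le\mathrm{Tr}(PE^2)\le M$. Each run therefore reduces $\|E\|^2$, in expectation, by at least $(1-\varepsilon)^4\,\mathbb E\|E_k\|^2/j$. Summing over the runs gives (2.6). ∎

**Corollary.** *Let operation (b) be omitted, so that no earlier steps are stored. For the same $\ell$, for $\kappa\ge\kappa_0$ and under (1.4), every run multiplies $\mathbb E\|E\|^2$ by at most $1-(1-\varepsilon)^4/n$.*

*Proof.* Equation (2.1) now holds with $\mathcal U=\mathbb R^n$. The derivation of (2.7) applies with $j=n$ and $M=\|E\|^2$. ∎

The corollary may be compared directly with the rate of Gower & Richtárik. It uses the same update and the same norm, and it needs about $L$ evaluations for a guaranteed reduction that may take about $\kappa$ evaluations under their bound.

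## 3. The Hard Examples

Our Hessians have nearly $n-k$ eigenvalues equal to $1/\kappa$, the others being scattered narrowly about unity.

The idea of conditioning a Gaussian or Wishart matrix on the answers to adaptive queries comes from Simchowitz *et al.* (2018) and Braverman *et al.* (2020). Singular Wishart matrices are used for a related purpose by Zhang *et al.* (2026). We need a singular matrix whose non-zero eigenvalues are tightly clustered, and we obtain it by weighting the Gaussian density with a power of a determinant. The convexity of this weight ensures that the unobserved part of the matrix is still not too small.

Fix $0<\varepsilon<\frac14$. In this section constants may depend on $\varepsilon$ but not on $n$, $k$ or $\kappa$. The symbol $o(1)$ refers to $\kappa\to\infty$ and is uniform in $n$ and $k$.

Let $k\ge1$ and $j=n-k\ge4$, and put

$$\delta=\frac1\kappa,\qquad \rho^2=\frac1{L\log L},\qquad m=\lceil nL\log L\rceil,$$

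$$r=\lceil(1-\varepsilon)(j-3)\rceil,\qquad d=n-r,\qquad w=d-k. \tag{3.1}$$

Then

$$r\ge1,\qquad w\ge\max(3,\varepsilon j),\qquad d\ge\varepsilon n,\qquad (d+1)/m\le\rho^2. \tag{3.2}$$

Let $X$ be an $n\times d$ random matrix with density proportional to

$$\phi(X)\exp(-\tfrac12\|X\|^2),\qquad \phi(X)=\det(X^TX)^{(m-n)/2}. \tag{3.3}$$

For large $\kappa$ the exponent $(m-n)/2$ is at least one. We take $H_0=I$ and

$$A=\delta I+\frac cm XX^T, \tag{3.4}$$

where $c$ is the constant supplied by the next lemma. The $r$ smallest eigenvalues of $A$ equal $\delta$.

**Lemma 2.** *There is a choice of $c=1+O(\rho^2)$ and a constant $C$ such that the following event $\Omega$ has probability at least $1-\varepsilon$: the $d$ largest eigenvalues of $A$ lie in $[1-C\rho,1+C\rho]$, and $|\mathrm{Tr}(A-A^2)|\le C\rho$.*

*Proof.* Without the factor $\phi$, the matrix $X^TX$ would have the Wishart density with $n$ degrees of freedom. The factor changes this number to $m$. Thus $W=X^TX/m$ is distributed as $Z^TZ/m$, where $Z$ is an $m\times d$ standard Gaussian matrix.

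Since $\mathbb E\,\mathrm{Tr}(W)=d$ and $\mathbb E\,\mathrm{Tr}(W^2)=d(1+(d+1)/m)$, the mean of $\mathrm{Tr}(A-A^2)$ is zero if

$$\Big(1+\frac{d+1}m\Big)c^2-(1-2\delta)c-\frac nd\,\delta(1-\delta)=0.$$

We take the positive root, which is $1+O(\rho^2)$ by (3.2).

For $a=1,2$ the Gaussian Poincaré inequality gives

$$\mathrm{Var}\,\mathrm{Tr}(W^a)\le\frac{4a^2}{m}\,\mathbb E\,\mathrm{Tr}(W^{2a-1})=O(d/m)=O(\rho^2).$$

The assertion about the trace now follows from Chebyshev's inequality.

With probability at least $1-2e^{-t^2/2}$, all singular values of $Z$ lie within $\sqrt d+t$ of $\sqrt m$ (Davidson & Szarek, 2001, Theorem II.13). A sufficiently large constant $t$ gives the assertion about the eigenvalues. ∎

Consider now a deterministic algorithm. We may assume that it makes exactly $k$ queries and that they are orthonormal vectors $s_1,\ldots,s_k$. We give it extra information by revealing $X^Ts_i$ as well as $XX^Ts_i$.

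Let $\mathcal F_i$ denote everything revealed by the first $i$ queries. Put

$$\mathcal S_i=\mathrm{span}(s_1,\ldots,s_i),\qquad \mathcal W_i=X^T\mathcal S_i,$$

and write $P_{\mathcal V}$ for the orthogonal projector on to a subspace $\mathcal V$. We split $X$ as

$$X=X_i+G_i,\qquad X_i=XP_{\mathcal W_i},\qquad G_i=XP_{\mathcal W_i^\perp}. \tag{3.5}$$

The matrix $X_i$ is determined by $\mathcal F_i$, and its range is $XX^T\mathcal S_i$. The matrix $G_i$ maps $\mathcal W_i^\perp$ into $\mathcal S_i^\perp$. Also

$$XX^T=X_iX_i^T+G_iG_i^T. \tag{3.6}$$

**Lemma 3.** *Let $0\le i\le k$.*

(a) *Given $\mathcal F_i$, the law of $X$ is invariant under $X\mapsto QX$ for every orthogonal $Q$ that fixes each vector of $\mathcal S_i+A\mathcal S_i$.*

(b) *If $s$ is a unit vector orthogonal to $\mathcal S_i$ and determined by $\mathcal F_i$, then*

$$\mathbb E\big(\|G_i^Ts\|^{-2}\mid\mathcal F_i\big)\le\frac1{d-i-2}. \tag{3.7}$$

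*Proof.* Suppose first that $\phi$ is absent from (3.3). We show by induction that, given $\mathcal F_i$, the matrix $G_i$ is a standard Gaussian map from $\mathcal W_i^\perp$ to $\mathcal S_i^\perp$, and that $\dim\mathcal W_i=i$ almost surely.

Query $i$ reveals first the row $G_{i-1}^Ts_i$, which is almost surely non-zero. It then reveals the product of $G_{i-1}$ with that row. At each stage we observe the coordinates of a standard Gaussian vector in a subspace fixed by what is already known. The remaining coordinates, which make up $G_i$, therefore stay independent and standard normal.

When $\phi$ is present, Bayes' rule shows that the conditional density of $G_i$ relative to this Gaussian law is proportional to $\phi(X_i+G_i)$. Part (a) follows, because $QX_i=X_i$, the matrix $Q$ preserves $\mathcal S_i^\perp$, and $\phi(QX)=\phi(X)$.

For (b), put $g=G_i^Ts$ and hold the other rows $(I-ss^T)G_i$ fixed. Then

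$$X^TX=R+(X_i^Ts+g)(X_i^Ts+g)^T,$$

where $R$ is positive semi-definite and does not involve $g$. The determinant of this matrix is

$$\det R+(X_i^Ts+g)^T\,\mathrm{adj}(R)\,(X_i^Ts+g).$$

It is a non-negative convex function of $g$, and so $\phi$ is convex in $g$.

On integrating out the other rows, we find that $g$ has a convex density $\psi$ relative to the standard normal law on $\mathcal W_i^\perp$. This density is also even. Indeed, replacing $G_i$ by $-G_i$ multiplies $X$ on the right by an orthogonal matrix, which leaves $\phi$ unchanged.

An even convex function is non-decreasing along every ray from the origin. Under the normal law, the length and direction of $g$ are independent. Along each ray $\|g\|^{-2}$ decreases, so its covariance with $\psi(g)$ is not positive. The left side of (3.7) is consequently at most the mean reciprocal of a $\chi^2$ variable with $d-i\ge3$ degrees of freedom. That mean is $1/(d-i-2)$. ∎

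**Theorem 2.** *For every $\varepsilon>0$ there is a number $\kappa_0$ such that, for all $\kappa\ge\kappa_0$, all $n$ and all $k$ with $1\le k\le n-4$,*

$$\Gamma(n,k,\kappa)\le\frac{(1+\varepsilon)k}{(n-k-3)L}. \tag{3.8}$$

*The bound remains true if (1.5) is required only when $\kappa^{-1}I\preceq K_0\preceq2I$.*

*Proof.* We use the construction above with $\varepsilon<\frac14$, and adjust $\varepsilon$ at the end. If $j\le k/L$, the right side of (3.8) exceeds one. We may therefore assume that

$$j>k/L,\qquad\text{and hence}\qquad n\le2Lj. \tag{3.9}$$

Let $J=\|E_0\|^2-\|E\|^2$ be the reduction obtained by a deterministic algorithm. We shall prove that

$$\mathbb E(J1_\Omega)\le\frac{1+o(1)}{(1-2\varepsilon)^2}\,\frac kL. \tag{3.10}$$

On averaging over the random choices, the same bound then holds for randomized algorithms.

This suffices. For large $\kappa$, on $\Omega$ we have $\delta I\preceq A\preceq2I$ and $\|E_0\|^2\ge r(1-\delta)^2$. An algorithm satisfying (1.5) with $\gamma>0$ on these matrices thus has

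$$\mathbb E(J1_\Omega)\ge\gamma(1-\varepsilon)(1-\delta)^2r.$$

Since $r\ge(1-\varepsilon)(j-3)$ and $\varepsilon$ is arbitrary, (3.8) follows.

*(1) The form of the output.* Write $\mathcal S=\mathcal S_k$ and $\mathcal F=\mathcal F_k$. We first arrange that

$$H=(1+h)I+D, \tag{3.11}$$

where $D$ is symmetric with range in a subspace $\mathcal T$ of dimension $O(k)$, and $h$, $D$, $\mathcal T$ are determined by $\mathcal F$.

If $k>\varepsilon d/32$, take $\mathcal T=\mathbb R^n$ and $h=0$. In this case $n=O(k)$ by (3.2).

If $k\le\varepsilon d/32$, take $\mathcal T=\mathcal S+A\mathcal S$, which has dimension at most $2k$. Replace $H$ by the average of $Q^THQ$ over the orthogonal matrices $Q$ that fix $\mathcal T$ pointwise. This average has the form (3.11). The loss $\|E\|^2$ is convex in $H$ and is invariant under simultaneous orthogonal conjugation of $A$ and $H$. The event $\Omega$ depends only on the eigenvalues of $A$. By Lemma 3(a), the replacement therefore cannot decrease $\mathbb E(J1_\Omega)$.

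Put $Y=BDB$, so that $E=E_0+hA+Y$. On $\Omega$ we have

$$\|hA+Y\|^2\ge\tfrac14dh^2+(1-\varepsilon)\|Y\|^2. \tag{3.12}$$

This is trivial when $h=0$. In the other case $\|A\|^2\ge d/2$, $\|A\|_2\le2$ and $\mathrm{rank}(Y)\le2k$. Hence

$$2|h\langle A,Y\rangle|\le4|h|\sqrt{2k}\,\|Y\|\le\frac{8k}{\varepsilon}h^2+\varepsilon\|Y\|^2,$$

and (3.12) follows because $8k/\varepsilon\le d/4$.

*(2) The part of the reduction due to the small eigenvalues.* Define $N$ by

$$I-A=\delta(1-\delta)A^{-1}+N.$$

The matrix $N$ vanishes on the eigenspace of $A$ belonging to $\delta$. On $\Omega$, therefore, $\|N\|_2=O(\rho)$.

Expanding $J$ gives

$$J=2h\,\mathrm{Tr}(A-A^2)+2\langle N,Y\rangle+2\delta(1-\delta)\mathrm{Tr}(D)-\|hA+Y\|^2.$$

On $\Omega$ we have the two estimates

$$2h\,\mathrm{Tr}(A-A^2)-\tfrac14dh^2\le4C^2\rho^2/d,$$

$$2\langle N,Y\rangle-\varepsilon\|Y\|^2\le\varepsilon^{-1}\,\mathrm{rank}(Y)\,\|N\|_2^2=O(k\rho^2).$$

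Also $\|Y\|^2=\mathrm{Tr}(DADA)\ge\delta\,\mathrm{Tr}(DAD)$. Combining these facts with (3.12), we obtain on $\Omega$

$$J\le2\delta(1-\delta)\mathrm{Tr}(D)-(1-2\varepsilon)\delta\,\mathrm{Tr}(DAD)+O(k\rho^2). \tag{3.13}$$

*(3) Averaging over the unobserved part of $A$.* Let $\pi=\Pr(\Omega\mid\mathcal F)$. We need consider only those data for which $\pi>0$.

For a unit vector $s\perp\mathcal S$, the Cauchy–Schwarz inequality and (3.7) give

$$\mathbb E\big(\|G_k^Ts\|^2\,1_\Omega\mid\mathcal F\big)\ge\pi^2(w-2).$$

Since $\pi\ge\pi^2$, it follows from (3.6) that

$$\mathbb E(A1_\Omega\mid\mathcal F)\succeq\pi^2\hat A,\qquad \hat A=\delta I+\frac cmX_kX_k^T+bP_{\mathcal S^\perp},\qquad b=\frac{c(w-2)}m. \tag{3.14}$$

For large $\kappa$, (3.2) and (3.9) give $L^{-3}\le b\le1$. As $\pi>0$, the sum of the first two terms of $\hat A$ is bounded above by a matrix $A$ for which $\Omega$ holds. Hence

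$$\delta I\preceq\hat A\preceq3I.$$

Let $\hat A_{\mathcal T}$ be the compression of $\hat A$ to $\mathcal T$. The range of $D$ lies in $\mathcal T$, so the Cauchy–Schwarz inequality gives

$$(\mathrm{Tr}\,D)^2\le\mathrm{Tr}(D\hat AD)\,\mathrm{Tr}(\hat A_{\mathcal T}^{-1}).$$

We multiply (3.13) by $1_\Omega$, take the conditional expectation, and maximize the resulting quadratic in $\pi\,\mathrm{Tr}(D\hat AD)^{1/2}$. This yields

$$\mathbb E(J1_\Omega\mid\mathcal F)\le\frac{\delta\,\mathrm{Tr}(\hat A_{\mathcal T}^{-1})}{1-2\varepsilon}+O(k\rho^2).$$

Let $\nu$ be the number of eigenvalues of $\hat A$ below $\delta^{1-\varepsilon}$. The compression $\hat A_{\mathcal T}$ has at most $\nu$ such eigenvalues, and none below $\delta$. Thus

$$\delta\,\mathrm{Tr}(\hat A_{\mathcal T}^{-1})\le\nu+\delta^\varepsilon\dim\mathcal T.$$

Both $\rho^2$ and $\delta^\varepsilon$ are $o(1/L)$, and so

$$\mathbb E(J1_\Omega\mid\mathcal F)\le\frac{\nu}{1-2\varepsilon}+o(k/L). \tag{3.15}$$

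*(4) Counting the small eigenvalues of $\hat A$.* Let $S=[s_1,\ldots,s_k]$ and $u_i=\|G_{i-1}^Ts_i\|^2$. The number $u_i$ is the squared distance of $X^Ts_i$ from $\mathcal W_{i-1}$. Hence

$$\det(S^TX_kX_k^TS)=\det(S^TXX^TS)=u_1\cdots u_k.$$

Let $\mathcal V$ be spanned by $\mathcal S$ and the eigenvectors counted by $\nu$. Its dimension is $k+\nu'$ for some $\nu'\le\nu$. We estimate $\det\hat A_{\mathcal V}$ in two ways.

First, $\hat A_{\mathcal V}$ has at least $\nu$ eigenvalues below $\delta^{1-\varepsilon}$. The others, at most $k$ in number, do not exceed $3$. Secondly, (3.14) shows that its leading block on $\mathcal S$ has determinant at least $(c/m)^ku_1\cdots u_k$, and that the corresponding Schur complement is at least $bI$. As $b\le1$, we obtain

$$(c/m)^k\,u_1\cdots u_k\;b^{\nu}\le\det\hat A_{\mathcal V}\le3^k\delta^{(1-\varepsilon)\nu}.$$

For large $\kappa$ we have $\log(1/b)\le3\log L\le\varepsilon\log\kappa$. Therefore

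$$(1-2\varepsilon)\,\nu\log\kappa\le\log\Lambda,\qquad \Lambda=\frac{(3m/c)^k}{u_1\cdots u_k}. \tag{3.16}$$

Repeated application of (3.7) gives

$$\mathbb E\,(u_1\cdots u_k)^{-1}\le\prod_{i=1}^k\frac1{d-i-1}\le\Big(\frac e{d-2}\Big)^k\le\Big(\frac{2e}d\Big)^k.$$

Since $m/d=O(L\log L)$, Jensen's inequality now gives

$$\mathbb E\log(1+\Lambda)\le\log(1+\mathbb E\Lambda)\le(1+o(1))\,k\log L.$$

But $\log\kappa=L\log L$. It follows from (3.16) that

$$\mathbb E(\nu1_{\pi>0})\le\frac{1+o(1)}{1-2\varepsilon}\,\frac kL .$$

Substitution in (3.15) proves (3.10), and with it the theorem. ∎

**Corollary.** *If $n$ and $k$ are fixed and $1\le k\le n-4$, then $\Gamma(n,k,\kappa)\to0$ as $\kappa\to\infty$.*

Thus, without a hypothesis such as (1.4), no algorithm can guarantee any positive fractional reduction before evaluation $n-3$. We now combine the two theorems.

**Theorem 3.** *For every $\varepsilon>0$ there is a constant $C$ such that, if $\kappa\ge C$ and $CL\le k<n$, then*

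$$(1-\varepsilon)\frac{x}{1+x}\le\Gamma(n,k,\kappa)\le\min\{1,(1+\varepsilon)x\}. \tag{3.17}$$

*The lower value is achieved by the restarted algorithm, using at most $k$ evaluations.*

*Proof.* The upper bound is trivial if $x\ge1$. If $x<1$ then $n-k>k/L\ge C$, and the bound follows from Theorem 2, applied with a smaller $\varepsilon$, once $C$ is large.

For the lower bound suppose first that $n-k\ge n/L^2$. Theorem 1 gives $\Gamma\ge\sigma x/(1+\sigma x)$. Here $\sigma<1$ can be made arbitrarily close to one by choosing the parameter of that theorem small and then $C$ large. This quantity is at least $\sigma x/(1+x)$.

If instead $n-k<n/L^2$, then $n>L^2$. We use only $k'=n-\lceil n/L^2\rceil$ evaluations. For large $\kappa$ we have $k'\ge n/2\ge L^2/2$, and the corresponding value of $x$ is at least $L/4$. The first case then gives $\Gamma\ge1-\varepsilon$ when $C$ is large. ∎

## 4. Discussion

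Theorem 3 shows that, in the worst case, most of the matrix error survives until very late. Suppose that $\kappa$ and $n/L$ are both large. After $n/2$ evaluations the best guaranteed reduction is the fraction $(1+o(1))/L$. The least number of evaluations that guarantees to halve the expected squared error lies between

$$n-(2+o(1))\,n/L\qquad\text{and}\qquad n-(1-o(1))\,n/L .$$

The proof suggests an interpretation of $L$. Let the large eigenvalues have spread $\rho$. An algorithm may gain about $\rho^2$ per evaluation by learning them. Alternatively it may spend about $\log\kappa/\log(1/\rho^2)$ evaluations to isolate one small eigenvector, and so gain one unit. These two returns balance when $\rho^2$ is near $1/L$.

The random choices in Section 2 are necessary. Suppose that a deterministic algorithm receives the answer $y=s$ to each of $k<n$ queries. It must return $H=I$, since it has to satisfy (1.5) when $A=I$. It then achieves no reduction for $A=I+vv^T$, where $v\ne0$ is orthogonal to all the queries. For deterministic methods, therefore, Broyden's strict inequality cannot be strengthened to any fixed fractional reduction before step $n$.

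The dependence on $\kappa$ is a property of the norm that Broyden chose. To see this, take $H_0=I$ and apply (1.2) along conjugate directions spanning a uniformly random subspace $\mathcal S$ of dimension $k$. Then $K_k$ is the identity on $B\mathcal S$. At a vector $B^{-1}v$ with $v\perp\mathcal S$, its Rayleigh quotient is $v^Tv/v^TA^{-1}v$. Consequently

$$\mathbb E\|K_k^{-1}-I\|^2=\mathbb E\|P_{\mathcal S^\perp}(A^{-1}-I)P_{\mathcal S^\perp}\|^2\le\Big(1-\frac kn\Big)\|K_0^{-1}-I\|^2. \tag{4.1}$$

This is the mechanism behind the bounds of Lin *et al.* (2022) and Liu, Chen & Luo (2023). Theorem 2 shows that no algorithm can satisfy the analogue of (4.1) for $K-I$.

The difference arises because an eigenvalue of $K$ near zero contributes only about one unit to $\|E\|^2$, however small it is. The work needed to correct it grows without bound.

## 5. Conclusions

For large $\kappa$ and $k/L$, the best quantitative form of Broyden's monotonicity theorem is given by (3.17). His own update, with random restarts, comes within a factor $2+o(1)$ of every possible method. It has the optimal leading constant when $x$ tends to zero or to infinity. Neither updates of higher rank nor unlimited storage can improve on that constant.

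The results concern quadratic functions, exact arithmetic and the expected matrix error. They make no assertion about the number of iterations needed to minimize a particular function. When $x$ is of order one, the bounds $x/(1+x)$ and $\min(1,x)$ differ by a factor of at most two, and we have not determined the exact limit. When $k$ is of order $L$ or smaller, Theorem 2 still holds, but we do not claim that it is sharp.
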